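\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\hn}{\hat n}
\newcommand{\sN}{\mathsf N}
\newcommand{\sC}{\mathsf C}
\newcommand{\SWAP}{\mathrm{SWAP}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tail}{tail}

\title{Optimal testing of Gaussian states beyond the pure case}
\author{Claude}
\date{Autonomous unpublished manuscript}

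\begin{document}
\maketitle

\begin{abstract}
Iyer, O'Gorman, Parekh, Thompson and Zhao showed that pure Gaussian states can be tested with $\Theta(1/\eps^2)$ copies of a pure input, whatever the number of modes. We remove the purity assumption from both the input and the class, and keep the sample complexity independent of the number of modes.
\begin{enumerate}
\item Fermionic Gaussian states of rank at most $r$, with or without number conservation, take $\Theta(r/\eps^2)$ copies.
\item Fermionic states that a Gaussian unitary compresses into $m$ modes take $\Theta((m+1)^2/\eps^2)$ copies with one-sided error.
\item Bosonic Gaussian states with a bounded number of thermal modes of bounded temperature, with or without a mean, can be tested with $\widetilde O(1/\eps^2)$ copies, with no energy bound.
\end{enumerate}
The main step is an analysis of highest-weight sampling for $\mathfrak{so}(2n)$. We compare two moments of the measured weight after a Gaussian filter, and integrate the result over the strength of the filter.
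\end{abstract}

\section{Introduction}

A property tester receives copies of an unknown state and must decide whether the state lies in a given class or is far from it. For a few classes the number of copies needed does not grow with the system. Iyer, O'Gorman, Parekh, Thompson and Zhao \cite{IOPTZ} recently added five classes of pure fermionic and bosonic Gaussian states to this list, as did the concurrent works \cite{YPH,BCWW,WL} for some or all of these classes.

Purity cannot simply be dropped from these results. Testing the class of all mixed Gaussian states takes exponentially many copies \cite{BMEL,GWM}. The hard instances have very large entropy, however, and this leaves the following question.

\begin{question}
Is the cost of testing Gaussian structure governed only by the part of the system that is mixed or interacting, regardless of the total number of modes?
\end{question}

We study three kinds of classes on $n$ modes.
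\begin{itemize}
\item \textbf{Fermionic Gaussian states of bounded rank.} For $r=2^m$, the class $\mathcal G_r$ consists of the Gaussian states of rank at most $r$. Its subclass $\mathcal S_r$ consists of those that commute with the particle number. Thus $\mathcal G_1$ is the class of pure Gaussian states and $\mathcal S_1$ is the class of Slater determinants.
\item \textbf{Compressible fermionic states.} The class $\mathcal K_m$ consists of the images, under Gaussian unitaries, of an arbitrary state on $m$ modes together with $n-m$ empty modes. It contains the states prepared by Gaussian circuits with a number of local non-Gaussian gates proportional to $m$ \cite{MH}. We have $\mathcal K_0=\mathcal G_1$.
\item \textbf{Bosonic Gaussian states with few thermal modes.} The class $\mathcal B_{m,z}$ consists of the images, under Gaussian unitaries, of $m$ thermal modes with Boltzmann ratios at most $z<1$ together with $n-m$ empty modes. Its zero-mean subclass is $\mathcal B^0_{m,z}$. The pure classes are the case $m=0$.
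\end{itemize}
In each case the $m$ distinguished modes are hidden by an unknown Gaussian unitary, and our testers never learn them.

\subsection{Main results}

Write $\dist(\rho,\sigma)=\frac12\|\rho-\sigma\|_1$. Inputs are arbitrary density operators, except that fermionic states commute with parity.

\begin{definition}
An $(\eps_1,\eps_2,\delta)$-tester for a class $\mathcal C$ accepts every $\rho$ with $\dist(\rho,\mathcal C)\le\eps_1$ and rejects every $\rho$ with $\dist(\rho,\mathcal C)\ge\eps_2$, each with probability at least $1-\delta$. It is one-sided if it accepts the members of $\mathcal C$ with certainty.
\end{definition}

Throughout, $0\le m\le n$, $0<\eps,\eps_2\le1$ and $0<\delta<1/2$.

\begin{theorem}[Mixed fermionic Gaussian states]\label{thm:rank}
There is a universal constant $C$ such that, with $\beta=C\sqrt r$ and any $\eps_1<\eps_2/\beta$, both $\mathcal G_r$ and $\mathcal S_r$ have $(\eps_1,\eps_2,\delta)$-testers that use
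\[
O\bigl(r\log(1/\delta)/\eps_2^2\bigr)
\]
copies.
\end{theorem}

\begin{theorem}[Compressible states]\label{thm:null}
The class $\mathcal K_m$ has a one-sided $(0,\eps,\delta)$-tester that uses $O((m+1)^2\log(1/\delta)/\eps^2)$ copies.
\end{theorem}

\begin{theorem}[Mixed bosonic Gaussian states]\label{thm:boson}
There are constants $C$ and $b$, depending only on $m$ and $z$ and with $b=0$ when $m=0$, such that the following holds for $\beta=C\log^b(2/\eps_2)$. If $\eps_1<\eps_2/\beta$, then $\mathcal B_{m,z}$ and $\mathcal B^0_{m,z}$ have $(\eps_1,\eps_2,\delta)$-testers that use $O(\beta^2\log(1/\delta)/\eps_2^2)$ copies.
\end{theorem}

For $r=1$, $m=0$ and pure inputs, Theorems \ref{thm:rank} and \ref{thm:boson} give the copy bound in the main theorem of \cite{IOPTZ} for four of its five classes. The fifth class, coherent states, is pure by definition and is not treated here. Table \ref{tab} compares our bounds with earlier ones.

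\begin{table}[h]
\centering
\begin{tabular}{llll}
\hline
Class & Theorem & Copies & Earlier upper bounds\\
\hline
$\mathcal G_r$ & \ref{thm:rank} & $\Theta(r/\eps^2)$ & $\mathrm{poly}(n,r,1/\eps)$ \cite{BMEL}; $O(1/\eps^2)$ if $r=1$\\
$\mathcal S_r$ & \ref{thm:rank} & $\Theta(r/\eps^2)$ & $O(1/\eps^2)$ if $r=1$\\
$\mathcal K_m$ & \ref{thm:null} & $\Theta((m+1)^2/\eps^2)$, one-sided & $\mathrm{poly}(n,1/\eps)$ \cite{MH}; $O(1/\eps^2)$ if $m=0$\\
$\mathcal B_{m,z},\mathcal B^0_{m,z}$ & \ref{thm:boson} & $\widetilde O_{m,z}(1/\eps^2)$ & $O(1/\eps^2)$ if $m=0$\\
\hline
\end{tabular}
\caption{Sample complexity at constant $\delta$. The bounds for $r=1$ and $m=0$ are from \cite{IOPTZ,YPH,BCWW,WL}.}\label{tab}
\end{table}

Both fermionic bounds are tight.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\eps$ be smaller than a universal constant.
\begin{enumerate}
\item If $16\le r\le2^n$, every $(0,\eps,\frac13)$-tester for $\mathcal G_r$ or $\mathcal S_r$ uses $\Omega(r/\eps^2)$ copies.
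\item If $n$ is large enough in terms of $m$ and $\eps$, every one-sided $(0,\eps,\frac13)$-tester for $\mathcal K_m$ uses $\Omega((m+1)^2/\eps^2)$ copies.
\end{enumerate}
\end{theorem}

Taking $r=2^n$ shows that testing the class of all fermionic Gaussian states costs $\Theta(2^n/\eps^2)$ copies. Also, if the input is promised to have rank at most $r$, then $O(r/\eps^2)$ copies decide whether it is Gaussian or $\eps$-far from every Gaussian state.

\begin{remark}
Our measurements are collective, whereas those of \cite{IOPTZ} act on two or three copies at a time. We count only copies, not gates. We do not claim that the ratios $\beta$, or the dependence on $m$ and $z$ in Theorem \ref{thm:boson}, are optimal.
\end{remark}

\subsection{Technical overview}

\paragraph{Compressible states.}
The tester measures the $\mathfrak{so}(2n)$ highest weight of $t$ copies. The outcome is a partition $\mu$, and the tester accepts if $\mu$ has at most $m$ parts. The analysis has three steps.
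\begin{enumerate}
\item \textbf{First moment.} We define a statistic $Y(\mu)$ that vanishes on acceptance. Its mean bounds the expected number of particles outside the best $m$ modes, up to a constant factor and an additive $O(m^2)$.
\item \textbf{Second moment.} In every choice of modes, the second moment of $Y$ is at most a constant times that of the same particle count.
\item \textbf{Filter.} Moments can be dominated by rare events with many particles, so they do not yet bound a probability. We damp these events by a Gaussian operator of strength $s$, optimize the modes for each $s$, and integrate over $s$. The integral turns $Y$ into the indicator of rejection.
\end{enumerate}
This argument uses no spectral gap. At $m=0$ it is an independent proof that pure fermionic Gaussian states are testable with $O(1/\eps^2)$ copies.

\paragraph{Mixed Gaussian states.}
We view $\rho$ as a vector on $2n$ modes and apply the soundness bounds of \cite{IOPTZ} to it. This expresses the Hilbert--Schmidt distance from $\rho$ to the multiples of Gaussian states through a polynomial in $\rho$, which we estimate. Hilbert--Schmidt distance misses weight that is spread thinly over many dimensions. For fermions we rule out such weight with the compressibility test. For bosons we use the largest eigenvalues of $\rho$.

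\subsection{Related work}

\paragraph{Pure Gaussian states.}
The symmetry tests go back to Bravyi \cite{Bra} for fermions and were studied by Girardi et al.\ \cite{GWM} for bosons. Their mode-independent soundness is proved in \cite{IOPTZ,YPH,BCWW,WL}. Yaghubi Rad et al.\ \cite{YPH} also improve the tolerance near the class, and they ask about extensions beyond pure inputs.

\paragraph{Mixed and compressible states.}
The closest earlier results are those of Bittel, Mele, Eisert and Leone \cite{BMEL} for $\mathcal G_r$ and of Mele and Herasymenko \cite{MH} for $\mathcal K_m$. Both estimate the covariance matrix, at a cost polynomial in $n$. A lower bound in terms of the rank, by reduction from identity testing, is due to \cite{BMEL}. Theorem \ref{thm:lower}(1) is a version of it for our two classes. Cuesta \cite{Cue} proved a Hilbert--Schmidt stability theorem for bosonic Gaussian states whose constants depend on $n$ and on moments of the input.

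\paragraph{Techniques.}
Highest-weight sampling is the method of Keyl and Werner \cite{KW}. Our compressibility test is an analogue of the rank test analyzed by O'Donnell and Wright \cite{OW15}, and our use of a Casimir identity together with majorization follows \cite{OW16}. Choosing modes by extremizing a norm over a group orbit is in the spirit of Kempf and Ness \cite{KN}. Passing through Hilbert--Schmidt distance follows B\u adescu, O'Donnell and Wright \cite{BOW}, who treat a single target state.

\section{Preliminaries}

\paragraph{Notation.}
For a sequence $x$, let $\tail_k(x)=\sum_{a>k}x_a$. Brackets $\av\cdot$ denote expectations in one or two copies of the state under discussion, and $\E$ denotes expectations in $t$ copies. Copies are combined by the ordinary tensor product. Commuting observables are treated as random variables.

\subsection{Fermions}

A \emph{frame} is a tuple of annihilation operators $c_1,\dots,c_n$ obtained from the standard one by an element of $\mathrm O(2n)$ acting on the Majorana operators $\gamma_1,\dots,\gamma_{2n}$. In a frame, put $\hn_a=c_a^\dagger c_a$ and $N_{>h}=\sum_{a>h}\hn_a$. Every state has a \emph{normal frame}, in which
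\[
\av{c_ac_b}=0,\qquad \av{c_a^\dagger c_b}=\nu_a\delta_{ab},\qquad \tfrac12\ge\nu_1\ge\dots\ge\nu_n\ge0 .
\]
The sequence $\nu=\nu(\rho)$ is determined by the state. The state is Gaussian exactly when it equals $\prod_a(\nu_a\hn_a+(1-\nu_a)(1-\hn_a))$ in one, and then in every, normal frame.

Let $\Pi_c$ be the projector onto $\ker N_{>m}$ in the frame $c$. It has rank $2^m$. The \emph{leakage} of $\rho$ is
\[
\ell_m(\rho)=1-\max_c\tr(\Pi_c\rho).
\]
Then $\mathcal K_m=\{\rho:\ell_m(\rho)=0\}$, and $\dist(\rho,\mathcal K_m)\le\sqrt{\ell_m(\rho)}$ by gentle measurement.

On two copies define
\[
G=\sum_ac_a\otimes c_a^\dagger,\qquad \Lambda=G+G^\dagger=\tfrac12\sum_p\gamma_p\otimes\gamma_p,\qquad Z=[G,G^\dagger]=I\otimes N-N\otimes I,
\]
where $N=\sum_a\hn_a$. The operator $\Lambda$ is the same in every frame. With $M_{pq}=i\gamma_p\gamma_q$,
\begin{equation}\label{eq:L2}
\Lambda^2=\frac n2-\frac12\sum_{p<q}M_{pq}\otimes M_{pq}.
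\end{equation}
Hence $\av{\Lambda^2}=2\sum_a\nu_a(1-\nu_a)$. Keeping only the terms $M_{2a-1,2a}=2\hn_a-1$ shows that $\av{\Lambda^2}\le2\av N$ in every frame.

\begin{fact}[Bravyi \cite{Bra}]\label{f:bravyi}
A state $\sigma$ is Gaussian if and only if $[\Lambda,\sigma\otimes\sigma]=0$.
\end{fact}

\begin{fact}[Christiansen \cite{Chr}]\label{f:chr}
In a pure state with exactly $j$ fermions, $\sum_{a,b,a',b'}|\av{(c_ac_b)^\dagger c_{a'}c_{b'}}|^2\le5j^2$.
\end{fact}

By convexity of the Hilbert--Schmidt norm, the same sum is at most $5\av N^2$ in any state.

\subsection{Representation theory}

We use standard highest-weight theory \cite{GW}. Summing a traceless quadratic operator over $t$ copies gives a representation of $\mathfrak{so}(2n)$. Write $\sN_{>h}$ for the sum of $N_{>h}$ over the copies.

Take $c_ac_b$ and $c_a^\dagger c_b$, for $a<b$, as positive root vectors. Let $\mu_a$ be the total occupation of mode $a$ in a highest-weight vector, and then replace $\mu_1$ by $\min(\mu_1,t-\mu_1)$. Dominance gives $t/2\ge\mu_1\ge\dots\ge\mu_n\ge0$. Labelling the isotypic components in this way defines an observable $\mu$. It does not depend on the frame. Indeed, $\mathrm{SO}(2n)$ preserves isotypic components, and the exchange $c_1\leftrightarrow c_1^\dagger$ preserves the positive roots and swaps $\mu_1$ with $t-\mu_1$.

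Let $\sC=\sum_{i<j}\Lambda_{ij}^2$, where $\Lambda_{ij}$ acts on copies $i$ and $j$. By \eqref{eq:L2}, $\sC$ equals $\sum_a\frac t2(\frac t2+2a-2)$ minus the Casimir operator. The latter has eigenvalue $\sum_a(\frac t2-\mu_a)(\frac t2-\mu_a+2a-2)$. Therefore
\begin{equation}\label{eq:cas}
\sC=\sum_a\mu_a\bigl(t-\mu_a+2(a-1)\bigr),\qquad \E\,\sC=t(t-1)\sum_a\nu_a(1-\nu_a).
\end{equation}

The operators $c_a^\dagger c_b$ with $a,b>h$ give a polynomial representation of $\mathfrak{gl}(n-h)$. Its highest weight is a partition-valued observable $\lambda^{(h)}$ of size $\sN_{>h}$, and it commutes with $\mu$.

\begin{lemma}[Containment]\label{l:cont}
For all $h$ and $b$ we have $\lambda^{(h)}_b\ge\mu_{h+b}$. In particular $\tail_h(\mu)\le\sN_{>h}$.
\end{lemma}
\begin{proof}
Write $\mathfrak{so}(2n)=\mathfrak u_-\oplus\mathfrak l\oplus\mathfrak u_+$ according to whether an operator lowers, preserves or raises $N_{>h}$. Then $\mathfrak l=\mathfrak{so}(2h)\oplus\mathfrak{gl}(n-h)$. A highest-weight vector $v$ is killed by $\mathfrak u_-$, so by the Poincar\'e--Birkhoff--Witt theorem it generates $U(\mathfrak u_+)U(\mathfrak l)v$. Under $\mathfrak{gl}(n-h)$, the space $U(\mathfrak l)v$ is isotypic, and its highest weight lists the occupations of the last $n-h$ modes in $v$. The space $U(\mathfrak u_+)$ is a polynomial representation. By Pieri's rule, tensoring with a polynomial representation can only add boxes.
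\end{proof}

\subsection{Bosons}

For $0\le y<1$ let $\tau_y=(1-y)\sum_jy^j|j\rangle\langle j|$. By Williamson's theorem, every Gaussian state is $U(\bigotimes_a\tau_{y_a})U^\dagger$ with $U$ a Gaussian unitary and $y_1\ge\dots\ge y_n$. It lies in $\mathcal B_{m,z}$ when $y_1\le z$ and $y_a=0$ for $a>m$. It has zero mean when $U$ has no displacement.

\subsection{Statistics}

Let $h$ be a bounded observable on $L$ copies. Let $\hat h$ be its average over all placements on $L$ distinct copies out of $t\ge L$. For $J\subseteq[L]$, let $h_J$ be the operator obtained by taking the expectation in $\rho$ on each copy outside $J$. The next bound is Hoeffding's decomposition; see \cite{GB} for the quantum setting.

\begin{lemma}\label{l:ustat}
In the state $\rho^{\otimes t}$, the standard deviation of $\hat h$ is $O_L\bigl(\sum_{J\ne\emptyset}t^{-|J|/2}\|h_J\|_\infty\bigr)$.
\end{lemma}
\begin{proof}
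Let $\E_j$ be the expectation on copy $j$. Then $h=\sum_Jg_J$, where $g_J=\prod_{j\in J}(1-\E_j)h_J$ has norm at most $2^{|J|}\|h_J\|_\infty$. Two placements of $g_J$ are uncorrelated unless they occupy the same set of copies. So $\hat g_J$ has variance at most $\|g_J\|_\infty^2/\binom t{|J|}$.
\end{proof}

\begin{fact}[O'Donnell and Wright \cite{OW16}]\label{f:spec}
With $O(R^2/\eta^2)$ copies, weak Schur sampling estimates the $R$ largest eigenvalues of a state to total error $\eta$, with probability at least $9/10$.
\end{fact}

This bound is independent of the dimension, and the measurement involves only permutations of the copies. It therefore extends to separable Hilbert spaces by approximation in trace norm.

\section{The central framework: Soundness from filtered moments}

In this section $m<n$, since $\mathcal K_n$ contains every state. Let $q$ be the probability that $\mu_{m+1}\ne0$ in $\rho^{\otimes t}$.

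\begin{theorem}\label{thm:frame}
We always have $q\le t\,\ell_m(\rho)$. There is a universal $c_0>0$ such that $q\ge c_0$ whenever $t\,\ell_m(\rho)\ge672(m+1)^2$.
\end{theorem}

The proof studies the frame-independent observable
\[
Y=\sum_{a>m}\Bigl(1+\frac{a-m-1}t\Bigr)\mu_a ,
\]
which is nonzero exactly when $\mu_{m+1}\neq0$.

\subsection{The first moment}

We begin with a bound for $\mathfrak{gl}(d)$. It needs no control on the number of particles in a copy.

\begin{lemma}\label{l:gl}
Consider a state of $d$ modes with $\av{c_a^\dagger c_b}=\nu_a\delta_{ab}$ and $\nu_1\ge\dots\ge\nu_d$. Let $\lambda$ be the $\mathfrak{gl}(d)$ highest weight of $t$ copies. For every $k\ge0$,
\[
t\tail_k(\nu)\le16\,\E\tail_k(\lambda)+26k^2 .
\]
\end{lemma}
\begin{proof}
For $k=0$ we have $\E\tail_0(\lambda)=t\tail_0(\nu)$, so let $k\ge1$. Put $T=\E\tail_k(\lambda)$.

Adjoining empty modes does not change $\lambda$, so assume $d>2k$. Applying the same number-conserving Gaussian unitary to every copy does not change $\lambda$ either. Discarding modes can only decrease each part of $\lambda$, by interlacing. Using beam splitters with empty modes, we may therefore lower any of the $\nu_a$ and discard any modes without increasing $T$. Let
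\[
S_1=\sum_{k<a\le2k}\nu_a,\qquad S_2=\tail_{2k}(\nu).
\]
We may assume $S_1>0$.

\emph{Bounding $S_1$.} Keep the first $2k$ modes and lower $\nu_1,\dots,\nu_k$ to $\tau=\nu_{k+1}$. The mean particle number becomes $S=k\tau+S_1$. Let $\mathsf E_{ab}$ be the sum of $c_a^\dagger c_b$ over the copies. The Casimir operator is
\[
\sum_{a,b}\mathsf E_{ab}\mathsf E_{ba}=\sum_a\lambda_a(\lambda_a+2k+1-2a)\ge\sum_a\lambda_a^2\ge\frac1k\Bigl(\sum_{a\le k}\lambda_a\Bigr)^2 .
\]
On a single copy the left side is $N(2k+1-N)\le2kN$. Taking expectations and using Jensen's inequality,
\[
t^2\tau S+2ktS\ge(t^2S^2-2tST)/k .
\]
This rearranges to $tS_1\le2T+2k^2$.

\emph{Bounding $S_2$.} Assume $S_2>0$, and now keep only the modes $a>2k$. Each has occupation at most $\tau'=S_1/k$. Let $j=6k$. For a set of copies $I=\{i_1<\dots<i_j\}$ and a word $x$ of $j$ modes, let $C_{I,x}$ apply $c_{x_l}$ to copy $i_l$ for each $l$. With $P_{\rm sym}$ the projector onto symmetric $j$-tensors, define
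\[
H=\sum_I\sum_{x,y}\langle x|P_{\rm sym}|y\rangle\,C_{I,x}^\dagger C_{I,y}.
\]
This operator commutes with unitary changes of modes. Also $P_{\rm sym}\succeq|u\rangle\langle u|^{\otimes j}$ for the first remaining mode $u$, so $H\succeq\binom{\mathsf n}j$, where $\mathsf n$ is the total occupation of $u$. Evaluating on highest-weight vectors and applying Schur's lemma gives $H\succeq\binom{\lambda_1}j$.

On the other hand $\E H=\binom tjh_j$, where $h_j$ is the complete homogeneous symmetric polynomial in the remaining $\nu_a$. For $w=j/(S_2+j\tau')$,
\[
h_j\le w^{-j}\prod_{a>2k}(1-w\nu_a)^{-1}\le w^{-j}\exp\frac{wS_2}{1-w\tau'}=(e/w)^j .
\]
Thus $\E(\lambda_1-j)_+^j\le(et/w)^j$, and so $\E\lambda_1\le j+et(S_2/j+\tau')$. It follows that
\[
tS_2-T\le k\,\E\lambda_1\le6k^2+\tfrac12tS_2+3tS_1 .
\]
Combining the two bounds gives $t(S_1+S_2)\le7tS_1+2T+12k^2\le16T+26k^2$.
\end{proof}

\begin{lemma}[First moment]\label{l:first}
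If $t\ge\max(m,64)$, then every state satisfies $t\tail_m(\nu)\le160\,\E Y+84m^2$.
\end{lemma}
\begin{proof}
Work in a normal frame. Put $S=\tail_m(\nu)$, $d_a=t\nu_a-\mu_a$ and $T_h=\sum_{a>h}\E d_a$. By Lemma \ref{l:cont}, $T_h=\E[\sN_{>h}-\tail_h(\mu)]\ge0$. Substitute
\[
\mu_a(t-\mu_a)=t^2\nu_a(1-\nu_a)-t(1-2\nu_a)d_a-d_a^2
\]
into \eqref{eq:cas}, and sum by parts with $\nu_0=\frac12$ and $\nu_{n+1}=0$. This gives
\begin{equation}\label{eq:id}
2\sum_{h=0}^n(\nu_h-\nu_{h+1})T_h+\frac1t\sum_a\E d_a^2=\sum_a\nu_a(1-\nu_a)+\frac2t\sum_a(a-1)\E\mu_a .
\end{equation}
Since $\mu_a\le t/2$ and $m\le t$, the right side is at most
\[
R:=m^2/2+S+2\,\E Y.
\]
Every term on the left is nonnegative. The weights $\nu_h-\nu_{h+1}$ with $\nu_h>\frac14$ sum to at least $\frac14$. So there is an $h$ with $\nu_h>\frac14$ and $T_h\le2R$.

Suppose $h\le m$. By Lemma \ref{l:cont}, $\lambda^{(h)}$ arises from $(\mu_{h+1},\dots,\mu_n)$ by adding boxes, and $T_h$ is the expected number added. Hence $\E\tail_{m-h}(\lambda^{(h)})\le\E Y+2R$. Lemma \ref{l:gl}, applied to the last $n-h$ modes, gives
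\begin{equation}\label{eq:tS}
tS\le16\,\E Y+32R+26m^2 .
\end{equation}
Suppose instead $h>m$. For $m<a\le h$ we have $d_a^2/t\ge t\nu_a^2-2\nu_a\mu_a\ge t\nu_a/4-\mu_a$. By \eqref{eq:id},
\[
tS=\sum_{m<a\le h}t\nu_a+T_h+\E\tail_h(\mu)\le6R+4\,\E Y,
\]
so \eqref{eq:tS} holds again. Expanding $R$ gives $(t-32)S\le80\,\E Y+42m^2$, and $t-32\ge t/2$.
\end{proof}

\subsection{The second moment}

\begin{lemma}\label{l:fourth}
For every state and every frame, $\av{\Lambda^4}\le216\av{N^2}$.
\end{lemma}
\begin{proof}
For an ordered pair $x=(a,b)$ let $A_x=c_ac_b$. The matrix $\Gamma_{xy}=\av{A_x^\dagger A_y}$ is positive semidefinite with trace $\av{N(N-1)}$. Since $G^2=-\sum_xA_x\otimes A_x^\dagger$,
\[
\av{G^{\dagger2}G^2}=\sum_{x,y}\Gamma_{xy}\av{A_xA_y^\dagger}=\|\Gamma\|_2^2+\sum_{x,y}\Gamma_{xy}\av{[A_x,A_y^\dagger]}.
\]
After a unitary change of modes, any $A=\sum_xu_xA_x$ takes the form $\sum_j2v_jc_{2j-1}c_{2j}$ with $2\|v\|^2\le\|u\|^2$. Then
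\[
[A,A^\dagger]=4\sum_j|v_j|^2(1-\hn_{2j-1}-\hn_{2j})\preceq2\|u\|^2.
\]
Decomposing $\Gamma$ into rank-one terms bounds the commutator sum by $2\tr\Gamma$. Fact \ref{f:chr} now gives $\av{G^{\dagger2}G^2}\le7\av{N^2}$.

The operator $X=G^\dagger G$ commutes with $Z$, and $X^2=G^{\dagger2}G^2+X(Z+2)$. Using $XZ\preceq(X^2+Z^2)/2$ we get
\[
X^2\preceq2G^{\dagger2}G^2+Z^2+4X.
\]
Here $\av{Z^2}\le2\av{N^2}$ and $\av X=\av N-\sum_{a,b}|\av{c_a^\dagger c_b}|^2\le\av{N^2}$. Hence $\av{X^2}\le20\av{N^2}$.

Exchanging the copies exchanges $G$ and $G^\dagger$. Applying Cauchy--Schwarz to $\Lambda^2=G^2+G^{\dagger2}+G^\dagger G+GG^\dagger$ gives $\av{\Lambda^4}\le4(7+7+20+20)\av{N^2}$.
\end{proof}

\begin{lemma}[Second moment]\label{l:second}
For every state and every frame, $\E Y^2\le70\,\E\,\sN_{>m}^2$.
\end{lemma}
\begin{proof}
Let $\mu'$ and $\sC'$ be the observables $\mu$ and $\sC$ for the last $n-m$ modes alone. They commute with $\mu$ and $\sN_{>m}$. A highest-weight vector for $\mathfrak{so}(2n-2m)$ is also one for $\mathfrak{gl}(n-m)$, so Lemma \ref{l:cont} gives $\mu'_b\ge\mu_{m+b}$ for $b\ge2$. By \eqref{eq:cas}, $\sC'\ge2\sum_b(b-1)\mu_{m+b}$. Therefore
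\[
Y\le\sN_{>m}+\sC'/(2t).
\]
Expand $\sC'^2$ as a sum over two pairs of copies. At most $t^3$ terms have overlapping pairs, and each is at most $216\av{N_{>m}^2}$ in absolute value by Lemma \ref{l:fourth} and Cauchy--Schwarz. At most $t^3(t-1)/4$ terms have disjoint pairs, and each is at most $4\av{N_{>m}}^2$. Since $\E\,\sN_{>m}^2=t\av{N_{>m}^2}+t(t-1)\av{N_{>m}}^2$, we obtain $\E\,\sC'^2\le216t^2\,\E\,\sN_{>m}^2$. The claim follows from the triangle inequality and $(1+\sqrt{54})^2<70$.
\end{proof}

\subsection{Optimal filters imply soundness}

For $s\ge0$ define
\[
f(s)=\max_c\tr\bigl(\rho\,e^{-sN_{>m}}\bigr),
\]
where the maximum is over frames. Given a maximizing frame, define the filtered state
\[
\tilde\rho=e^{-sN_{>m}/2}\rho\,e^{-sN_{>m}/2}/f(s).
\]

\begin{lemma}\label{l:opt}
Let $s>0$. There is a maximizing frame that becomes a normal frame of $\tilde\rho$ after permuting modes and exchanging some $c_a$ with $c_a^\dagger$. In this maximizing frame, $\tr(\tilde\rho N_{>m})\le\tail_m(\nu(\tilde\rho))$.
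\end{lemma}
\begin{proof}
Stationarity gives $\tr(\rho[X,e^{-sN_{>m}}])=0$ for every quadratic $X$. If $[N_{>m},X]=jX$, this reads $\sinh(sj/2)\tr(\tilde\rho X)=0$. So every quadratic monomial that changes $N_{>m}$ has zero mean in $\tilde\rho$. The remaining correlations can be diagonalized by $\mathrm O(2m)\times\mathrm U(n-m)$, which does not change $N_{>m}$. This proves the first claim.

Let $N'_{>m}$ belong to the resulting normal frame. It commutes with $N_{>m}$, so maximality gives
\[
1\ge\tr\bigl(\tilde\rho\,e^{s(N_{>m}-N'_{>m})}\bigr)\ge1+s\tr\bigl(\tilde\rho(N_{>m}-N'_{>m})\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:frame}]
By Lemma \ref{l:cont}, $\mu_{m+1}=0$ on the range of $\Pi_c^{\otimes t}$ for every frame $c$. Hence $q\le1-(1-\ell_m(\rho))^t\le t\,\ell_m(\rho)$.

Now suppose $t\,\ell_m(\rho)\ge672(m+1)^2$. In particular $t$ is large enough for Lemma \ref{l:first}. Let $F=f^t$. This function is Lipschitz, $F\le1$, and $F(0)=1$. Fix $s>0$ at which $F$ is differentiable. Take the frame from Lemma \ref{l:opt} and write $\sN=\sN_{>m}$. Below, $\E$ refers to $\rho^{\otimes t}$.

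The function $u\mapsto\E e^{-u\sN}$ lies below $F$ and touches it at $s$. Therefore
\[
-F'(s)=\E[\sN e^{-s\sN}]=F(s)\,t\tr(\tilde\rho N_{>m}).
\]
Apply Lemmas \ref{l:opt} and \ref{l:first} to $\tilde\rho$. Since $Y$ commutes with $\sN$, we get
\begin{equation}\label{eq:a}
-F'(s)\le160\,\E[Ye^{-s\sN}]+84m^2 .
\end{equation}
Next apply Lemma \ref{l:second} to $\rho$ filtered with strength $u$ in this same frame. This gives $\E[Y^2e^{-u\sN}]\le70\,\E[\sN^2e^{-u\sN}]$. Recall that $Y=0$ when $\sN=0$, and read $Y^2/\sN$ as $0$ there. Integrating over $u>s$ gives
\begin{equation}\label{eq:b}
\E\bigl[(Y^2/\sN)e^{-s\sN}\bigr]\le-70F'(s).
\end{equation}
Let $K=2\cdot160\cdot70$. By considering the cases $Y\le K\sN$ and $Y>K\sN$,
\[
Ye^{-s\sN}\le Ye^{-sY/K}+\frac{Y^2}{K\sN}e^{-s\sN}.
\]
Together with \eqref{eq:a} and \eqref{eq:b}, this yields
\[
-F'(s)\le320\,\E[Ye^{-sY/K}]+168m^2 .
\]
The right side no longer involves a frame, so we can integrate it over $s$. Note that $\int_0^\infty Ye^{-sY/K}ds$ equals $K$ if $Y>0$ and $0$ otherwise. With $s_0=1/(672(m+1)^2)$ we obtain
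\[
1-F(s_0)\le320Kq+\tfrac14 .
\]
On the other hand $1-f(s_0)\ge(1-e^{-s_0})\ell_m(\rho)\ge(\ln2)s_0\ell_m(\rho)\ge(\ln2)/t$. So $F(s_0)\le\frac12$, and $q\ge1/(1280K)$.
\end{proof}

\subsection{The algorithm}

Given $0<\gamma\le1$, let $t=\lceil672(m+1)^2/\gamma\rceil$. Measure $\mu$ on $O(\log(1/\delta))$ blocks of $t$ copies. Reject if $\mu_{m+1}\ne0$ in at least a $c_0/2$ fraction of the blocks. Theorem \ref{thm:frame} and the Chernoff bound give the following.

\begin{corollary}[Leakage test]\label{c:leak}
This test uses $O((m+1)^2\log(1/\delta)/\gamma)$ copies and always accepts if $\ell_m(\rho)=0$. With probability at least $1-\delta$, it accepts if $\ell_m(\rho)\le c\gamma/(m+1)^2$ and rejects if $\ell_m(\rho)\ge\gamma$. Here $c>0$ is universal.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Take $\gamma=\eps^2$ and use $\dist(\rho,\mathcal K_m)^2\le\ell_m(\rho)$.
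\end{proof}

\section{Testing Gaussianity in Hilbert--Schmidt norm}

We treat four families together. Each has a number of copies $k$ and a compact group of unitaries on $k$ copies.

\begin{center}
\begin{tabular}{llll}
\hline
Family & $k$ & Group & Accepting subspace in \cite{IOPTZ}\\
\hline
Fermionic & 2 & $\{e^{i\theta\Lambda}\}$ & $\ker\Lambda$\\
Number-conserving fermionic & 2 & $\mathrm{SU}(2)$ generated by $G,G^\dagger$ & $\ker G$\\
Zero-mean bosonic & 2 & $\mathrm O(2)$ mixing the copies & invariant vectors\\
Bosonic & 3 & stabilizer of $(1,1,1)$ in $\mathrm O(3)$ & invariant vectors\\
\hline
\end{tabular}
\end{center}

\begin{fact}[Pure-state soundness \cite{IOPTZ}]\label{f:pure}
Let $\alpha=2/135$. For each family, any number of modes and any unit vector $\psi$, the squared distance from $\psi^{\otimes k}$ to the accepting subspace is at least $\alpha(1-\sup_\phi|\langle\phi,\psi\rangle|^2)$. The supremum is over the pure states of the family.
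\end{fact}

Let $\mathcal P$ be the cone of nonnegative multiples of the Gaussian states in the family, of any rank. Let $\mathcal T$ be the average of conjugation over the group. It is an orthogonal projection for the Hilbert--Schmidt inner product. Define
\[
p=\tr\rho^2,\qquad D=\inf_{X\in\mathcal P}\|\rho-X\|_2,\qquad Q=\|\rho^{\otimes k}-\mathcal T(\rho^{\otimes k})\|_2^2 .
\]

\subsection{Stability of the symmetry condition}

\begin{lemma}\label{l:stab}
For each family, $\alpha p^{k-1}D^2\le Q\le kp^{k-1}D^2$.
\end{lemma}
\begin{proof}
The supremum of $\tr(\rho X)^2$ over $X\in\mathcal P$ with $\|X\|_2=1$ is $p-D^2$. For such $X$, the operator $X^{\otimes k}$ commutes with the group. Hence $p^k-Q\ge(p-D^2)^k$, which gives the upper bound.

For the lower bound, identify Hilbert--Schmidt operators with vectors on $2n$ modes. We check two statements.
\begin{enumerate}
\item[(i)] $\mathcal T(\rho^{\otimes k})$ lies in the accepting subspace for $2n$ modes.
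\item[(ii)] If $X$ is a pure state of the family on $2n$ modes, then $|X|$ and $|X^\dagger|$ lie in $\mathcal P$.
\end{enumerate}

For bosons, identify an operator with its integral kernel. Conjugation by an orthogonal mixing of the copies applies the same mixing to the kernel, which gives (i). If $X$ has a Gaussian kernel, so do $X^\dagger X$ and $XX^\dagger$. These are therefore multiples of Gaussian states, and they are centered if $X$ is. Taking a square root replaces each Boltzmann ratio $y$ by $\sqrt y$. This gives (ii).

For fermions, let $\vartheta$ be conjugation by parity. The $4n$ maps $X\mapsto\gamma_pX$ and $X\mapsto i\vartheta(X)\gamma_p$ are anticommuting Hermitian involutions, and we take them as Majorana operators. Their parity operator is $\pm\vartheta$. On the subspace $\vartheta\otimes\vartheta=1$, the $2n$-mode versions of $G$, $G^\dagger$ and $\Lambda$ are the commutators with $G$, $G^\dagger$ and $\Lambda$. This gives (i).

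A pure state $X$ of the family has definite parity, so $X\otimes X$ lies in that subspace and commutes with $\Lambda$. Then $|X|\otimes|X|$ commutes with $\Lambda$ too, and $|X|$ is even. So $|X|$ is a multiple of a Gaussian state by Fact \ref{f:bravyi}. If $X$ is a Slater determinant, then $|X|\otimes|X|$ commutes in the same way with $G$ and $G^\dagger$, and hence with $Z$. A partial trace then shows that $|X|$ commutes with $N$. The same reasoning applies to $|X^\dagger|$, and (ii) follows.

By polar decomposition, Cauchy--Schwarz and (ii), every such unit vector $X$ satisfies
\[
|\tr(X^\dagger\rho)|^2\le\tr(\rho|X|)\tr(\rho|X^\dagger|)\le p-D^2.
\]
Now (i) and Fact \ref{f:pure}, applied to $\psi=\rho/\sqrt p$, give $Q/p^k\ge\alpha D^2/p$.
\end{proof}

\subsection{Variance analysis}

Let $h$ be the observable on two blocks of $k$ copies defined by
\[
\tr[h(A\otimes B)]=\tr[(A-\mathcal T(A))B].
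\]
It is the swap of the blocks minus an average of conjugates of that swap. So $\|h\|_\infty\le2$, and $\hat h$ has mean $Q$.

\begin{lemma}\label{l:contr}
If $|J|=1$, then $\|h_J\|_\infty\le\sqrt{p^{k-1}Q}$. For the fermionic families, $\|h_J\|_\infty\le4p$ if $|J|=2$, and $\|h_J\|_\infty\le2\sqrt p$ if $|J|=3$.
\end{lemma}
\begin{proof}
For $|J|=1$, the number $\tr(h_JA)$ pairs $\rho^{\otimes k}-\mathcal T(\rho^{\otimes k})$ with a tensor product of $A$ and $k-1$ copies of $\rho$. Cauchy--Schwarz gives the first claim.

For the others, let $U$ be any unitary on two copies, and let $g$ be the operator representing the form $\tr[U^\dagger(A_1\otimes A_2)U(A_3\otimes A_4)]$. It suffices to prove half the stated bounds for $g$. We may replace $U$ by $U^\dagger$ or multiply it by $\SWAP$, so only three sets $J$ need checking. Two are immediate from $\|\rho\|_\infty\le\sqrt p$:
\[
g_{\{1,2\}}=U\rho^{\otimes2}U^\dagger,\qquad g_{\{1,2,3\}}=U_{12}\,\SWAP_{13}\,\rho_2\,U_{12}^\dagger .
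\]
For the third, write $\rho=\sum_aw_a|a\rangle\langle a|$ and $V_{ab}=(I\otimes\langle a|)U(I\otimes|b\rangle)$. Then
\[
g_{\{1,3\}}=\SWAP\sum_{a,b}w_aw_b\,V_{ab}^\dagger\otimes V_{ab},\qquad \sum_aV_{ab}^\dagger V_{ab}=\sum_bV_{ab}V_{ab}^\dagger=I .
\]
Factor $V^\dagger\otimes V$ as $(V^\dagger\otimes I)(I\otimes V)$, or in the opposite order. By operator Cauchy--Schwarz, any part of the sum has norm at most both $\|\sum w_aw_bV_{ab}^\dagger V_{ab}\|_\infty$ and $\|\sum w_aw_bV_{ab}V_{ab}^\dagger\|_\infty$, summed over the same part. On the part $w_a\le w_b$, the first bound is at most $\sum_bw_b^2=p$. On the part $w_a>w_b$, the second is at most $p$.
\end{proof}

\subsection{The algorithm}

\begin{proposition}[Hilbert--Schmidt test]\label{p:hs}
For the fermionic families, under the promise $p\ge\eta^2$, there is a test on $O(1/\eta^2)$ copies that accepts if $D\le c\eta$ and rejects if $D\ge\eta$, each with probability at least $9/10$. The constants are universal. The same holds for the bosonic families under a promise $p\ge p_0>0$, with constants depending on $p_0$.
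\end{proposition}
\begin{proof}
For fermions, let $\kappa=\alpha\eta^2/2$ and $t=\lceil L/\kappa\rceil$ for a large constant $L$. Measure $\hat h-\kappa\,\widehat{\SWAP}$ and accept if the outcome is negative. The mean is $Q-\kappa p$. By Lemmas \ref{l:ustat} and \ref{l:contr}, the standard deviation is
\[
O\Bigl(\sqrt{\frac{pQ}t}+\frac pt+\frac{\sqrt p}{t^{3/2}}+\frac1{t^2}+\kappa\sqrt{\frac pt}+\frac\kappa t\Bigr)=O\Bigl(\frac{\max(Q,\kappa p)}{\sqrt L}\Bigr),
\]
where we used $1/t\le\kappa/L\le p/L$. By Lemma \ref{l:stab}, $D\ge\eta$ implies $Q\ge2\kappa p$, and $D\le\eta\sqrt{\alpha/8}$ implies $Q\le\kappa p/2$. Chebyshev's inequality finishes this case.

For bosons, let $\kappa=\alpha p_0^{k-1}\eta^2/2$ and accept if $\hat h<\kappa$. Here $D\ge\eta$ implies $Q\ge2\kappa$, and $D^2\le\kappa/6$ implies $Q\le\kappa/2$. The standard deviation is $O(\sqrt{Q/t}+1/t)$, so $t=O(1/\kappa)$ copies suffice.
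\end{proof}

\section{Testing mixed fermionic Gaussian states}

\subsection{Rounding to bounded rank}

\begin{lemma}\label{l:best}
For a Gaussian state $\sigma$, every normal frame of $\sigma$ maximizes $\tr(\Pi_c\sigma)$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{l:opt} to $\sigma$. The tensor square of the filter commutes with $\Lambda$, so $\tilde\sigma$ is Gaussian by Fact \ref{f:bravyi}. Hence $\tilde\sigma$ is a product of functions of the $\hn_a$ in the maximizing frame, and so is $\sigma$. The occupations of $\sigma$ in that frame are $\nu_a$ or $1-\nu_a$ in some order, where $\nu=\nu(\sigma)$. Thus for every frame $c$ and every $s>0$,
\[
\tr(\Pi_c\sigma)\le f(s)\le\prod_{a>m}\bigl(1-(1-e^{-s})\nu_a\bigr).
\]
As $s\to\infty$ the right side tends to $\prod_{a>m}(1-\nu_a)$, which is the value in a normal frame.
\end{proof}

\begin{lemma}[Rounding]\label{l:round}
Let $r=2^m$ and $\gamma\le\frac14$. If $\ell_m(\rho)\le\gamma$ and $D<\gamma/\sqrt r$, then $\dist(\rho,\mathcal G_r)\le7\gamma/2$. For the number-conserving family the same holds with $\mathcal S_r$.
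\end{lemma}
\begin{proof}
Choose $X\in\mathcal P$ such that $\Delta=\rho-X$ has $\|\Delta\|_2\le\gamma/\sqrt r$. Then $\|\Pi\Delta\|_1\le\gamma$ for every projector $\Pi$ of rank $r$. Now let $\Pi=\Pi_c$ for a normal frame $c$ of $X$, so that $\Pi$ commutes with $X$. Comparing with the best frame for $\rho$ through Lemma \ref{l:best} gives
\[
1-2\gamma\le\tr(\Pi X)\le1+\gamma,\qquad \tr(\Pi\rho)\ge1-3\gamma.
\]
Therefore
\[
\rho-\Pi X=\Pi\Delta+(I-\Pi)\Delta\Pi+(I-\Pi)\rho(I-\Pi)
\]
has trace norm at most $5\gamma$. Normalizing $\Pi X$ costs at most $2\gamma$ more and produces a state in $\mathcal G_r$.

If $X$ conserves particle number, it has a normal frame obtained from the standard one by a unitary change of modes and exchanges $c_a\leftrightarrow c_a^\dagger$. With this choice $\Pi X$ conserves particle number too.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem \ref{thm:rank}]
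Let $\gamma=\eps_2/4$ and $\eta=\gamma/\sqrt r$. Run the leakage test with error $1/10$, omitting it if $m=n$. Run the Hilbert--Schmidt test on fresh copies. Accept if both tests accept. This uses $O((m+1)^2/\gamma+r/\gamma^2)=O(r/\eps_2^2)$ copies.

Suppose $\rho$ is $\eps_1$-close to the class. Then
\[
\ell_m(\rho)\le\eps_1,\qquad D\le2\eps_1,\qquad \sqrt p\ge r^{-1/2}-2\eps_1.
\]
Since $(m+1)^2=O(\sqrt r)$, a large enough $C$ ensures $p\ge\eta^2$ and places $\rho$ in the accepting case of both tests.

Suppose $\rho$ is $\eps_2$-far. By Lemma \ref{l:round}, either $\ell_m(\rho)>\gamma$ or $D\ge\eta$. In the second case the promise holds, because $p\ge D^2$. So one of the two tests rejects with probability at least $9/10$.

A majority vote over $O(\log(1/\delta))$ runs reduces the error to $\delta$.
\end{proof}

\section{Testing mixed bosonic Gaussian states}

In this section constants depend on $m$ and $z$, and $\eta$ is small enough in terms of them. The notation $\widetilde O$ hides a power of $\log(1/\eta)$, which is absent when $m=0$.

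\subsection{Temperatures from eigenvalues}

Let $z'=(1+z)/2$. For $x\in[0,1)^n$, let $\mathcal L(x)$ list the monomials $x^j$, $j\in\mathbb N_0^n$, in decreasing order. If $x,y\in[0,z']^n$, then
\begin{equation}\label{eq:lip}
|x^j-y^j|\le|j|\,z'^{\,|j|-1}\|x-y\|_\infty\le\frac{\|x-y\|_\infty}{1-z'}.
\end{equation}

\begin{lemma}\label{l:temp}
Let $x,y\in[0,1)^n$ be nonincreasing, with $y_1\le z$ and $y_a=0$ for $a>m$. If $\|\mathcal L(x)-\mathcal L(y)\|_\infty=O(\eta)$, then $\|x-y\|_\infty=\widetilde O(\eta)$.
\end{lemma}
\begin{proof}
The second entries of the lists are $x_1$ and $y_1$, so $x_1\le z'$. We replace $x_1,x_2,\dots$ by $y_1,y_2,\dots$ one at a time.

Suppose the first $k\le m$ entries have been replaced and the lists are $\zeta$-close, where $\eta\le\zeta=\widetilde O(\eta)$. Let $M(\theta)$ count the monomials in $y_1,\dots,y_k$ that exceed $\theta$. Let $u\le v$ be the numbers $x_{k+1}$ and $y_{k+1}$ in increasing order. If $u<\theta<v-\zeta$, then one list has exactly $M(\theta)$ entries above $\theta$. The other has at least $M(\theta+\zeta)+1$ entries above $\theta+\zeta$. Hence
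\[
M(\theta)\ge M(\theta+\zeta)+1.
\]
Applying this at $\theta=u+\zeta,u+2\zeta,\dots$ gives $v-u\le(M(\zeta)+2)\zeta$. This is $\widetilde O(\eta)$, since $M(\zeta)=O(\log^k(1/\eta))$. By \eqref{eq:lip}, the lists stay $\widetilde O(\eta)$-close when $x_{k+1}$ is replaced.

This bounds $|x_a-y_a|$ for $a\le\min(n,m+1)$. Any later entry of $x$ is at most $x_{m+1}$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem \ref{thm:boson}]
A state in the class has largest eigenvalue at least $(1-z)^m$. For some $R=O(\log^m(1/\eta))$, its eigenvalues after the first $R$ sum to at most $\eta$. The tester performs two checks and accepts if both pass.
\begin{enumerate}
\item Estimate the $R+1$ largest eigenvalues of $\rho$ to within $\eta$ by Fact \ref{f:spec}. Check that the estimates are entrywise within $2\eta$ of those of some state in the class.
\item Run the Hilbert--Schmidt test with $p_0=(1-z)^{2m}/2$.
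\end{enumerate}
This uses $\widetilde O(1/\eta^2)$ copies. If $\rho$ is $c\eta$-close to the class for a small constant $c$, both checks pass with probability at least $4/5$.

Conversely, suppose $\rho$ is accepted with probability above $1/3$. By the first check, its sorted eigenvalues are all within $4\eta$ of those of a state in the class. Let $y$ be the Boltzmann ratios of that state. In particular $p\ge p_0$, so the second check implies $D<\eta$. Choose $X\in\mathcal P$ with $\|\rho-X\|_2<\eta$, and write
\[
X=\kappa\,U\Bigl(\sum_jx^j|j\rangle\langle j|\Bigr)U^\dagger
\]
with $U$ a Gaussian unitary of the family and $x$ nonincreasing.

By Weyl's inequality, the lists $\kappa\mathcal L(x)$ and $\prod_a(1-y_a)\,\mathcal L(y)$ are $5\eta$-close. Their first entries give $\kappa=\prod_a(1-y_a)+O(\eta)$. So Lemma \ref{l:temp} applies. The state $\sigma=U(\bigotimes_a\tau_{y_a})U^\dagger$ lies in the class, and \eqref{eq:lip} gives
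\[
\|\sigma-\rho\|_\infty\le\|\sigma-X\|_\infty+\eta=\widetilde O(\eta).
\]
Since $\sigma-\rho\preceq\sigma$, the $i$th positive eigenvalue of $\sigma-\rho$ is also at most the $i$th eigenvalue of $\sigma$. Thus
\[
\dist(\rho,\sigma)=\tr(\sigma-\rho)_+\le R\,\|\sigma-\rho\|_\infty+\eta=\widetilde O(\eta).
\]
This is less than $\eps_2$ for $\eta=\eps_2/(C'\log^{b'}(2/\eps_2))$ with suitable constants, where $b'=0$ if $m=0$. A majority vote completes the proof.
\end{proof}

\section{Lower bounds}

\subsection{Hard instances for mixed Gaussian states}

\begin{fact}[O'Donnell and Wright \cite{OW15}]\label{f:mix}
Let $d$ be even, let $0<\kappa\le\frac12$, and let $W$ be a Haar-random traceless Hermitian unitary on $\mathbb C^d$. Distinguishing $I/d$ from $(I+\kappa W)/d$ with probability $2/3$ requires $\Omega(d/\kappa^2)$ copies.
\end{fact}

\begin{proof}[Proof of Theorem \ref{thm:lower}(1)]
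Let $\Pi=\Pi_c$ for the standard frame, so that $\Pi/r\in\mathcal S_r\subseteq\mathcal G_r$. Place $W$ on a fixed even-parity subspace of dimension $d=r/8$ in the range of $\Pi$, and let $\rho_W=(\Pi+\kappa W)/r$. A single channel sends the two states of Fact \ref{f:mix} to $\Pi/r$ and $\rho_W$. So it suffices to show $\|\rho_W-\sigma\|_1>\zeta^2\kappa$ for every $\sigma\in\mathcal G_r$, where $\zeta=1/100$.

Suppose not. Pick $i\in[r]$ uniformly, and let $V_0$ and $V$ be $r$ times the $i$th largest eigenvalues of $\rho_W$ and $\sigma$. Then $\E|V-V_0|\le\zeta^2\kappa$ by Lidskii's inequality. So $|V-V_0|\le\zeta\kappa$ except with probability $\zeta$.

The variable $V_0$ equals $1$ with probability $7/8$ and $1\pm\kappa$ otherwise. The variable $V$ is distributed as $\prod_{a\le m}(1\pm x_a)$, with independent uniform signs and $x_a\in[0,1]$. No $x_a$ equals $1$, since $V$ would then vanish with probability at least $1/2$. Hence $\ln V=b_0+\Sigma$, where $\Sigma$ is a Rademacher sum. Let $v^2$ be its variance.

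With probability more than $13/16$ we have $|\ln V|\le2\zeta\kappa$. By the symmetry of $\Sigma$, this forces $|b_0|\le2\zeta\kappa$. So $|\Sigma|\le4\zeta\kappa$ with probability more than $13/16$. The Paley--Zygmund inequality and $\E\Sigma^4\le3v^4$ give $\Pr[|\Sigma|\ge v/2]\ge3/16$. Therefore $v\le8\zeta\kappa$, and Chebyshev's inequality gives
\[
\Pr[|\Sigma|\ge\kappa/4]\le1024\zeta^2<\tfrac18-\zeta.
\]
But $|\Sigma|\ge\kappa/4$ whenever $V_0\ne1$ and $|V-V_0|\le\zeta\kappa$, which has probability at least $\frac18-\zeta$. This is a contradiction.
\end{proof}

\subsection{Hard instances for compressible states}

\begin{proof}[Proof of Theorem \ref{thm:lower}(2)]
Take four disjoint groups of $d=\lfloor n/4\rfloor$ modes. Let $\chi$ be a Haar-random unit vector in the $d^4$-dimensional space with one particle in each group. Its overlap with a fixed unit vector exceeds $\zeta$ with probability at most $e^{-(d^4-1)\zeta^2}$. Every pure Gaussian state is prepared by $O(n^2)$ Majorana rotations, so these states have a $\zeta$-net of size $(n/\zeta)^{O(n^2)}$. The range of $\Pi_c$ has an orthonormal basis of $2^m$ Gaussian states. We can therefore fix $\chi$ with $\max_c\|\Pi_c\chi\|=o(1)$ as $n\to\infty$.

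Let $w=3\eps^2$ and $\psi=\sqrt{1-w}\,|0\rangle+\sqrt w\,\chi$. In every frame, $l=\|(I-\Pi_c)\psi\|^2\ge w-o(1)$. By comparing diagonal and off-diagonal blocks, the distance from $\psi$ to any state supported on the range of $\Pi_c$ is at least
\[
\max\bigl(l,\sqrt{l(1-l)}\bigr)\ge\sqrt{l/2}.
\]
So $\psi$ is $\eps$-far from $\mathcal K_m$ for large $n$.

A one-sided tester on $t$ copies always accepts $\Pi_c/2^m$. Its accepting operator therefore dominates the projector onto the span of the ranges of all $\Pi_c^{\otimes t}$. Let $k=\lfloor m/4\rfloor$. This span is invariant under $\mathrm U(d)^4$. It contains every isotypic component whose four partitions each have at most $k$ parts, because the highest-weight vectors of such a component occupy at most $m$ modes.

On one group of modes, $\psi$ reduces to a mixture of the vacuum, with weight $1-w$, and a one-particle state. Condition on the number $j$ of occupied copies. The number of parts is then distributed as the length of a longest strictly decreasing subsequence in a word of $j$ i.i.d.\ letters \cite{OW15}. By a union bound and averaging over $j$, it exceeds $k$ with probability at most
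\[
\binom t{k+1}\frac{w^{k+1}}{(k+1)!}\le\Bigl(\frac{e^2wt}{(k+1)^2}\Bigr)^{k+1}.
\]
If $wt\le(k+1)^2/100$, these four probabilities sum to less than $1/3$. The tester then accepts $\psi$ with probability more than $2/3$. Hence $t>(k+1)^2/(300\eps^2)$, and $k+1\ge(m+1)/4$.
\end{proof}

\end{document}
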